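# Who Needs the Aging Ansatz? A Short Proof of the Gradient-Flow Threshold in the Spiked Matrix-Tensor Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sarao Mannelli, Biroli, Cammarota, Krzakala and Zdeborová predicted the noise level below which gradient flow finds the global minimum of the spiked matrix-tensor model. Their derivations rest on unproved hypotheses about glassy dynamics. We give a short rigorous proof that needs no description of the glassy phase. Below their threshold, an arbitrarily small positive overlap with the signal grows exponentially, and the flow reaches the global minimiser in a time independent of the dimension. At and above the threshold there is no exponential growth. The proof uses two facts: the dynamical equations have nonnegative coefficients, and a gradient flow with bounded loss moves slowly most of the time.

## 1 Introduction

Guarantees for descent algorithms on non-convex losses usually require that there be no spurious minima. The spiked matrix-tensor model [2, 3] is a standard example in which descent appears to succeed without this condition. Sarao Mannelli, Biroli, Cammarota, Krzakala and Zdeborová [1] gave a formula for the boundary of success.

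They reached it in two ways. The first counts critical points by the Kac-Rice formula, assumes that the flow is attracted to the marginal minima, and locates a BBP transition [4] in their Hessian. The second inserts an aging ansatz into the Crisanti-Horner-Sommers-Cugliandolo-Kurchan (CHSCK) equations [5, 6]. A rigorous proof was left open, and we know of none since. Justifying the ansatz looks difficult, as aging in mixed models now appears to be more complicated than it allows [7, 8].

Rigorous work covers neighbouring problems. Without a spike and at positive temperature, the CHSCK equations are proved in [9, 10], and results on marginal stability in [10, 11]. Without the tensor, the dynamics can be solved by spectral methods [12, 13, 14].

**The Spiked Matrix-Tensor Model.** Fix $p\ge3$ and noise variances $\Delta_2,\Delta_p>0$. The signal is a unit vector $v\in\mathbb R^N$. The loss on the unit sphere is $-F$, where

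$$F(x)=Q(\langle x,v\rangle)+V(x),\qquad Q(q)=\frac{q^2}{2\Delta_2}+\frac{q^p}{p\Delta_p},\qquad V(x)=\sum_{k\in\{2,p\}}\frac{\langle W^{(k)},x^{\otimes k}\rangle}{\sqrt{k\Delta_kN}}.$$

The tensors $W^{(k)}$ have independent standard Gaussian entries. We keep the entries with repeated indices, so that the covariance $\mathbb E\,V(x)V(y)=Q(\langle x,y\rangle)/N$ used in [1] is exact. Gradient flow is

$$\dot x_t=\nabla F(x_t)-\mu_N(t)x_t,\qquad \mu_N(t)=\langle x_t,\nabla F(x_t)\rangle .$$

The pair $(v,x_0)$ is independent of the noise, and $\langle x_0,v\rangle\to\delta\in[0,1)$ in probability. A uniformly random start has $\delta=0$. By conditioning, we may treat $v$ and $x_0$ as deterministic.

**Main Contributions.** Put

$$\lambda=Q''(0),\qquad \gamma=Q'(1),\qquad \kappa=Q''(1),\qquad \Lambda=\frac{(\lambda-\sqrt\kappa)_+^2}{\lambda}.$$

Then $\lambda<\gamma<\kappa$. We have $\Lambda>0$ exactly when $\lambda^2>\kappa$, that is, when $\Delta_2$ is below the threshold of [1],

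$$\Delta_2^{\rm GF}=\frac{-\Delta_p+\sqrt{\Delta_p^2+4(p-1)\Delta_p}}{2(p-1)}.$$

In that case let $m_*$ be the root in $(0,1)$ of $(1-m^2)Q'(m)^2=\gamma m^2$. It is unique by Lemma 2.

**Theorem 1.** *For every $\varepsilon>0$ there is a constant $K$, independent of $N$ and $\delta$, such that the following hold with probability tending to one as $N\to\infty$.*

*(i) Let $\Delta_2<\Delta_2^{\rm GF}$ and $\delta>0$. The loss has a global minimiser $\hat x$ with $|\langle\hat x,v\rangle-m_*|\le\varepsilon$ and*

$$|x_t-\hat x|\le\varepsilon\qquad\text{for all }t\ge K+\frac{1+\varepsilon}{\Lambda}\log\frac1\delta .$$

*(ii) For any $\Delta_2$, any $\delta\ge0$ and any fixed $T$,*

$$|\langle x_t,v\rangle|\le K\delta\,e^{(\Lambda+\varepsilon)t}+o(1)\qquad\text{uniformly for }t\le T.$$

*In particular, for $\Delta_2\ge\Delta_2^{\rm GF}$ the bound is $K\delta e^{\varepsilon t}+o(1)$.*

So, as $\delta\to0$, recovery takes time $(1+o(1))\Lambda^{-1}\log(1/\delta)$ below the threshold. At or above it, no multiple of $\log(1/\delta)$ suffices to build an overlap of order one.

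The initial condition needs a comment. With $\delta=0$, part (ii) is the negative claim of [1]: a uniform start stays uncorrelated with the signal at all bounded times. But this holds for every $\Delta_2$, so finite-time recovery from an exactly uniform start is false. The positive claim must be read as it is derived in [1, Sec. 3.2], with $N\to\infty$ first and an arbitrarily small initial overlap. Part (i) proves it in that sense. We do not study a uniform start over times of order $\log N$, as [14] does for the matrix model.

The proof has two parts.

(a) A Gaussian comparison bounds $F$ from above and shows that all nearly optimal points of positive overlap lie close together (Sec. 2). No critical points are counted.

(b) Positivity bounds the response function above and below by explicit series, and the two bounds agree wherever the flow is slow. This gives the rate $\Lambda$. If $\Lambda>0$, the memory of the flow eventually decays exponentially, and dominated convergence shows that the bound in (a) is attained (Sec. 3).

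The threshold and the test by a small initial overlap are due to [1]. The series bounds on the response come from Guionnet and Mazza [15], and positivity is used for the unspiked equations in [16]. The one-point bound in (a) follows [17], and the two-point bound is an elementary version of the coupled-replica bounds of [18]. Appendix A proves the dynamical equations. It follows the compactness scheme of [9], with integration by parts in place of stochastic calculus.

We use Gaussian integration by parts, the Gaussian Poincaré inequality $\operatorname{Var}f\le\mathbb E|\nabla f|^2$, and two other standard facts.

* *Sudakov-Fernique* [19, Thm. 2.2.3]. If $X,Y$ are centred continuous Gaussian processes on a compact set and $\mathbb E(X_s-X_t)^2\le\mathbb E(Y_s-Y_t)^2$ for all $s,t$, then $\mathbb E\max X\le\mathbb E\max Y$.
* *Tensor norms* (a net argument and Gaussian concentration; see [9, App. B]). Let $B=1+N^{-1/2}(\|W^{(2)}\|+\|W^{(p)}\|)$, with injective norms. Then $\sup_N\mathbb Ee^{cB}<\infty$ for every $c$, and $B$ is bounded by a constant with probability tending to one. On the unit ball, $F$ and its derivatives have norm at most $KB$.

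Below, $K$ and $c$ are positive constants that may change from line to line. They never depend on $N$ or $\delta$. Outside the appendix they do not depend on time either.

## 2 Probing the Landscape by Gaussian Comparison

Write $b=1/\Delta_p$ and

$$\phi(m)=\frac{Q'(m)}m=\lambda+bm^{p-2},\qquad \psi(m)=Q(m)+\sqrt{\gamma(1-m^2)}.$$

In this section we assume $\lambda^2>\kappa$.

**Lemma 2.** *The equation $m^2+\gamma/\phi(m)^2=1$ has a unique root $m_*\in(0,1)$, and $m_*$ is the unique maximiser of $\psi$ on $[0,1]$.*

*Proof.* Call the left side $\rho(m)$. Then $\rho(0)<1<\rho(1)$, and $\psi'$ has the sign of $1-\rho$ on $(0,1)$. At any root,

$$m^2\phi^2=\phi^2-\gamma>\kappa-\gamma=(p-2)b,\qquad \phi\ge\gamma m^{p-2}.$$

Multiplying these gives $\tfrac12m\phi^3\rho'=m^2\phi^3-\gamma(p-2)bm^{p-2}>0$. So $\rho'>0$ at every root, and there is only one. ∎

Set $\psi_*=\psi(m_*)$, and for $\eta>0$ define

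$$S=\{x:|x|=1,\ F(x)\ge\psi_*-\eta\},\qquad S_+=\{x\in S:\langle x,v\rangle>0\}.$$

**Proposition 3.** *For every $\varepsilon>0$ there is $\eta>0$ such that, with probability tending to one:*

*(a) $S=S_+$ for odd $p$, and $S=S_+\cup(-S_+)$ for even $p$. On $S_+$ we have $|\langle x,v\rangle-m_*|\le\varepsilon$.*

*(b) $S_+$ has diameter at most $\varepsilon$.*

*Proof.* We bound expected maxima of $V$ over points, or pairs of points, with prescribed overlaps. These maxima have variance $O(1/N)$ by the Poincaré inequality. A configuration with nearly the prescribed overlaps is close to one with exactly those overlaps, and $F$ is $KB$-Lipschitz. Each bound therefore holds with high probability on a neighbourhood of the prescribed overlaps, up to an arbitrarily small error.

(a) Since $Q(1)-Q(q)\le\gamma(1-q)$ on $[-1,1]$, Sudakov-Fernique compares $V(x)$ with $\sqrt{\gamma/N}\langle g,x\rangle$, where $g$ is a standard Gaussian vector. Hence

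$$\mathbb E\max_{\langle x,v\rangle=m}V(x)\le\sqrt{\gamma(1-m^2)}.$$

A finite cover of $[-1,1]$ gives $F(x)\le\psi(\langle x,v\rangle)+o(1)$ uniformly on the sphere. Now apply Lemma 2. For odd $p$ we have $\psi(-m)<\psi(m)$ when $m>0$, and for even $p$ the function $F$ is even.

(b) Two points of the slice $\langle x,v\rangle=m_*$ have overlap in $I=[2m_*^2-1,1]$. The function $Q$ is convex on $I$. Indeed, a negative $r\in I$ satisfies

$$|r|\le\frac{2\gamma}{\phi(m_*)^2}-1\le\frac{2\gamma-\kappa}{\kappa}\le\frac\lambda\kappa,$$

so $Q''(r)\ge\lambda-(\kappa-\lambda)|r|>0$.

Fix $q\in I$ with $q<1$, and consider pairs $(x^1,x^2)$ in the slice with overlap $q$. Put $q_{ij}=\langle x^i,x^j\rangle$, and let $r_{ij}$ be the cross overlaps between two such pairs. The increment of $V(x^1)+V(x^2)$ between the pairs has variance

$$\frac2N\sum_{i,j}\big[Q(q_{ij})-Q(r_{ij})\big]\le\frac2N\sum_{i,j}Q'(q_{ij})(q_{ij}-r_{ij}).$$

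The right side is the increment variance of

$$\sqrt{\frac{\gamma+Q'(q)}{2N}}\,\langle g,x^1+x^2\rangle+\sqrt{\frac{\gamma-Q'(q)}{2N}}\,\langle g',x^1-x^2\rangle,$$

where $g'$ is an independent copy of $g$. By Sudakov-Fernique and then Cauchy-Schwarz,

$$\mathbb E\max\big[V(x^1)+V(x^2)\big]\le\sqrt{(\gamma+Q'(q))(1+q-2m_*^2)}+\sqrt{(\gamma-Q'(q))(1-q)}\le2\sqrt{\gamma(1-m_*^2)}.$$

Equality in the last step would require $\gamma-Q'(q)=\phi(m_*)^2(1-q)$. This is impossible, because $\gamma-Q'(q)\le\kappa(1-q)$ and $\phi(m_*)^2>\kappa$.

So $F(x^1)+F(x^2)$ stays a fixed amount below $2\psi_*$ when the three overlaps are near $(m_*,m_*,q)$. Finitely many such neighbourhoods cover all $q\in I$ with $q\le1-\varepsilon^2/2$. By (a), for small $\eta$ they contain the overlaps of every pair in $S_+$ at distance at least $\varepsilon$. Decreasing $\eta$ further excludes all such pairs. ∎

It remains to show that the flow enters $S_+$.

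## 3 Probing the Dynamics by Positivity

### 3.1 Dynamical Equations in Integral Form

Besides $\mu_N$, the observables are

$$m_N(t)=\langle x_t,v\rangle,\qquad C_N(t,s)=\langle x_t,x_s\rangle,\qquad E_N(t)=F(x_t),\qquad R_N(t,s)=\tfrac1N\operatorname{tr}J(t,s).$$

Here $J(t,s)$ is the linear response of $x_t$ to a force applied at time $s\le t$. It is defined in Appendix A, where the following finite-time statement is proved.

**Proposition 4.** *Every sequence of dimensions tending to infinity has a subsequence along which the means of these observables converge locally uniformly to continuous functions $\mu,m,C,E,R$. Along it, $m_N\to m$ and $E_N\to E$ locally uniformly in probability. The limits satisfy $R(s,s)=1$ and*

$$\partial_tR(t,s)=-\mu(t)R(t,s)+\int_s^tR(t,u)Q''(C(t,u))R(u,s)\,du,\tag{1}$$

$$m(t)=\delta R(t,0)+\int_0^tR(t,s)Q'(m(s))\,ds,\tag{2}$$

$$C(t,t')=m(t)m(t')+(1-\delta^2)R(t,0)R(t',0)+\int_0^t\!\!\int_0^{t'}\!R(t,s)R(t',s')Q'(C(s,s'))\,ds'ds,\tag{3}$$

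$$E(t)=Q(m(t))+\int_0^tR(t,s)Q'(C(t,s))\,ds.\tag{4}$$

*Moreover $|m|,|C|\le1=C(t,t)$ and $|\mu|,|E|\le K$. For $s\le t$,*

$$1-C(t,s)+|m(t)-m(s)|^2+|\mu(t)-\mu(s)|^2\le K(t-s)\big(E(t)-E(s)\big).\tag{5}$$

Equations (1)–(3) are the CHSCK equations of [1], with those for $m$ and $C$ integrated. Inequality (5) says that the flow can move only by lowering the loss. Our estimates hold for every limit point with the same constants, so we do not need uniqueness of solutions.

If $\delta=0$, then (2) and Gronwall's lemma give $m\equiv0$, which proves Theorem 1 in that case. From now on $0<\delta<1$.

To remove the multiplier $\mu$, set

$$a(t)=e^{\int_0^t\mu},\qquad U(t,s)=\frac{a(t)}{a(s)}R(t,s),\qquad M(t)=a(t)m(t).$$

Then (1) and (2) become

$$\partial_tU(t,s)=\int_s^tU(t,u)Q''(C(t,u))U(u,s)\,du,\qquad U(s,s)=1,\tag{6}$$

$$M(t)=\delta U(t,0)+\int_0^tU(t,s)\phi(m(s))M(s)\,ds.\tag{7}$$

If $Q''(C)$ is replaced by a constant $k\ge0$, the Catalan recursion shows that (6) is solved by $h_k(t-s)$, where

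$$h_k(t)=\sum_{n\ge0}\frac1{n+1}\binom{2n}n\frac{k^nt^{2n}}{(2n)!}.$$

For a nonnegative kernel, the Picard iterates of (6) started from $1$ increase to a solution and are monotone in the kernel. Bounded solutions are unique by Gronwall's lemma. Since always $Q''(C)\le\kappa$, we get

$$Q''(C)\ge k\ge0\text{ on }[s,t]^2\quad\Longrightarrow\quad h_k(t-s)\le U(t,s)\le h_\kappa(t-s).\tag{8}$$

Put $\omega=2\sqrt\kappa$. The $n$th Catalan number is at most $4^n$, so $h_\kappa(t)\le e^{\omega t}$. Termwise integration shows that $G(z)=\int_0^\infty e^{-zt}h_\kappa(t)\,dt$ is infinite for $z<\omega$, while for $z\ge\omega$

$$G(z)=\frac{z-\sqrt{z^2-4\kappa}}{2\kappa},\qquad z=\frac1{G(z)}+\kappa G(z).$$

Thus $G$ is strictly decreasing on $[\omega,\infty)$, and

$$G(\omega)=\kappa^{-1/2},\qquad G(\omega+\Lambda)=\min(\kappa^{-1/2},\lambda^{-1}).\tag{9}$$

**Lemma 5 (positivity).** *The functions $m$, $C$ and $R$ are positive, and $R(t,0)\le1$.*

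*Proof.* Suppose $t$ is the first time at which $m(t)=0$, or $C(t,s)=0$ for some $s\le t$. Up to time $t$, (8) with $k=0$ gives $R>0$. Then (2) gives $m(t)>0$ and (3) gives $C(t,s)>0$, a contradiction. Hence $m$, $C$ and $R$ are always positive. Finally, (3) and (2) give $1\ge m(t)^2+(1-\delta^2)R(t,0)^2\ge R(t,0)^2$. ∎

In particular the upper bound in (8) always holds. The next lemma shows that it is sharp on the exponential scale. This is the step that replaces the aging ansatz.

**Lemma 6 (growth).** *For every $\varepsilon>0$ there is $c>0$ such that, for all $s\le t$,*

$$U(t,0)\ge c\,e^{(\omega-\varepsilon)t},\qquad M(t)\ge c\,e^{(\omega+\Lambda-\varepsilon)(t-s)}M(s).$$

*Proof.* Let $(y,\beta,z_0)$ be either $(U(\cdot,0),0,\omega)$ or $(M,\lambda,\omega+\Lambda)$. By (6), and by differentiating (7), in both cases

$$\dot y(t)\ge\beta y(t)+\int_0^tU(t,u)Q''(C(t,u))y(u)\,du\ge0.\tag{10}$$

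It suffices to prove $y(t)\ge ce^{z(t-s)}y(s)$ for each $z\in(0,z_0)$. Let $y_k$ solve the convolution equation

$$\dot y_k=\beta y_k+k\,h_k*y_k,\qquad y_k(0)=1.$$

We claim that $y_\kappa(L)>e^{zL}$ for some $L>0$. Otherwise the Laplace transform $\hat y_\kappa(z')$ is finite for $z'\in(z,z_0)$. Since $y_\kappa\ge h_\kappa$, this forces $z'\ge\omega$, and hence $\beta=\lambda$ and $\Lambda>0$. Transforming the equation gives $\hat y_\kappa(z')\,(1/G(z')-\lambda)=1$. But $G(z')>1/\lambda$ by (9), a contradiction. By continuity in $k$, we may fix $k\in(0,\kappa)$ with $y_k(L)>e^{zL}$.

Cut $[s,t]$ into blocks of length $L$ and a shorter remainder. Call a block *good* if $Q''(C(u,u'))\ge k$ for all $u,u'$ in it. By (5), $E$ increases by at least a fixed amount across each bad block. Since $E$ is nondecreasing and bounded, there are at most $K$ bad blocks.

On a good block $[r,r+L]$, discard the part $u<r$ of the integral in (10) and apply (8). Comparison of these linear equations with nonnegative kernels gives

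$$y(r+L)\ge y_k(L)y(r)\ge e^{zL}y(r).$$

On the bad blocks and the remainder, $y$ does not decrease. Multiplying over the blocks finishes the proof. ∎

### 3.2 Gradient-Flow Threshold from the Growth Rate

**Proof of Theorem 1(ii).** Let $z=\omega+\Lambda+\varepsilon/2$. By (9), $\lambda G(z)<1$, so we can choose $m_1\in(0,1)$ with $\phi(m_1)G(z)<1$. As long as $m\le m_1$ on $[0,t]$, (7) and (8) give

$$\sup_{s\le t}e^{-zs}M(s)\le\delta+\phi(m_1)G(z)\sup_{s\le t}e^{-zs}M(s).$$

Thus $M(t)\le K\delta e^{zt}$. Lemmas 5 and 6 give $a(t)\ge U(t,0)\ge ce^{(\omega-\varepsilon/2)t}$. Dividing,

$$m(t)\le K\delta e^{(\Lambda+\varepsilon)t}$$

up to the first time at which $m\ge m_1$. From that time on, the right side is at least $m_1$, while $m\le1$. So the bound holds at all times with $K/m_1$ in place of $K$. Proposition 4 transfers it to $m_N$. ∎

**Proof of Theorem 1(i).** Now $\Lambda>0$. Put $\Lambda_1=\Lambda/(1+\varepsilon)$ and $t_\delta=\Lambda_1^{-1}\log(1/\delta)$, and fix $\Lambda_2\in(\Lambda_1,\Lambda)$. By Lemma 6,

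$$M(s)\le Ke^{-(\omega+\Lambda_2)(t-s)}M(t)\qquad(s\le t).\tag{11}$$

*Step 1: the flow forgets its past.* Equation (3) at $t'=t$ gives

$$1\le m(t)+R(t,0)+\sqrt\gamma\int_0^tR(t,s)\,ds.$$

Multiply by $e^{-\omega t}a(t)$ and write $A(t)=\sup_{s\le t}e^{-\omega s}a(s)$. Using (8), (9) and (11), we get

$$A(t)\le Ke^{-\omega t}M(t)+1+\sqrt{\gamma/\kappa}\,A(t).$$

Since $\gamma<\kappa$, it follows that $a(s)\le K(e^{\omega s}+M(s))$ for every $s$. Also $a(t)\ge M(t)$ and $M(0)=\delta$. By (11) again,

$$R(t,s)\le\frac{e^{\omega(t-s)}a(s)}{M(t)}\le K\Big(\delta^{-1}e^{-\Lambda_2t}+e^{-\Lambda_2(t-s)}\Big).$$

For $t\ge t_\delta$ we have $\delta^{-1}\le e^{\Lambda_1t}$. Therefore

$$R(t,s)\le Ke^{-(\Lambda_2-\Lambda_1)(t-s)}\qquad(t\ge t_\delta,\ 0\le s\le t).\tag{12}$$

*Step 2: the flow reaches the value $\psi_*$.* Take $\eta$ from Proposition 3. We claim that there is an integer $n$ such that

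$$E(t_\delta+n^3)\ge\psi_*-\eta/2\tag{13}$$

for every $\delta$ and every limit point. Otherwise choose, for each $n$, a value of $\delta$ and a limit point violating (13).

Cut $[t_\delta,t_\delta+n^3]$ into $n^2$ intervals of length $n$. On one of them, say $[t_n-n,t_n]$, $E$ increases by at most $K/n^2$. By (5), on that interval $1-C$ and the oscillations of $m$ and $\mu$ tend to zero as $n\to\infty$. Pass to a subsequence with $m(t_n)\to\bar m\ge0$ and $\mu(t_n)\to\bar\mu$. By (8), for each fixed $u\ge0$,

$$R(t_n,t_n-u)\to e^{-\bar\mu u}h_\kappa(u).$$

By (12), the integral $\chi=G(\bar\mu)$ of this limit is finite, so $0<\chi\le\kappa^{-1/2}$. The bound (12) also lets us apply dominated convergence in (2)–(4) at $t=t'=t_n$. This gives

$$\bar m=\chi Q'(\bar m),\qquad 1=\bar m^2+\gamma\chi^2,\qquad E(t_n)\to Q(\bar m)+\gamma\chi.$$

Since $\gamma\chi^2\le\gamma/\kappa<1$, we have $\bar m>0$. Then $\chi=1/\phi(\bar m)$, and Lemma 2 gives $\bar m=m_*$. Hence $E(t_n)\to\psi_*$. This contradicts $E(t_n)\le E(t_\delta+n^3)<\psi_*-\eta/2$, and proves (13).

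*Step 3: back to finite $N$.* Let $T=t_\delta+n^3$. Every limit point satisfies (13) and $m(T)>0$. By Proposition 4, $x_T\in S_+$ with probability tending to one.

Now apply Proposition 3. The flow stays in $S$ after time $T$ because $F$ increases along it. It stays in $S_+$ because $S$ does not meet the equator. As $S$ is nonempty, it contains every maximiser of $F$, and by part (a) one such maximiser $\hat x$ lies in $S_+$. Parts (a) and (b) give $|\langle\hat x,v\rangle-m_*|\le\varepsilon$ and $|x_t-\hat x|\le\varepsilon$ for all $t\ge T$. ∎

**Remark 1 (the BBP eigenvalue).** With $\theta=\lambda/\sqrt\kappa>1$ we have $\Lambda=\sqrt\kappa\,(\theta+\theta^{-1}-2)$. This is the size of the negative Hessian eigenvalue that [1] assigns to the threshold states.

**Remark 2 (the sign of the overlap).** For even $p$ the sign of $\delta$ is irrelevant. For odd $p$ the condition $\delta>0$ is needed. Proposition 4 holds unchanged for $\delta\in(-1,0)$. If $\Delta_p>\Delta_2$, then $\phi>0$ on $[-1,1]$, and the argument of Lemma 5 keeps $m$ negative at all times. The global minimiser has positive overlap.

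**Remark 3 (very long times).** One should not expect a bound $K\delta$, uniform in time, in part (ii). Let $\gamma<\lambda^2\le\kappa$. At a running minimum of $m$, (2) gives $R(t,0)\le m(t)/\delta$ and $\int_0^tR(t,s)\,ds\le1/\lambda$. Then (3) gives $\inf m^2\ge\delta^2(1-\gamma/\lambda^2)>0$. Suppose also that $\sup_{s\le T}R(t,s)\to0$ as $t\to\infty$ for each $T$, as aging theory predicts. The same argument, along times where $m$ approaches its lower limit, then gives $\liminf m^2\ge1-\gamma/\lambda^2$ for every $\delta>0$. So $\Delta_2^{\rm GF}$ marks the onset of exponential growth, which is the criterion used in [1].

## Appendix A. Derivation of the Dynamical Equations

We prove Proposition 4. To identify the response, we allow a small external force. Fix a horizon $T$, a continuous function $w$ on $[0,T]$, a unit vector $\mathbf e$ orthogonal to $v$ and $x_0$, and $\zeta\in[0,1]$. Consider

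$$\dot x_t=X(t,x_t),\qquad X(t,x)=(I-xx^{\mathsf T})\big(\nabla F(x)+\zeta w(t)\mathbf e\big),$$

with $\mu_N(t)=\langle x_t,\nabla F(x_t)+\zeta w(t)\mathbf e\rangle$. Gradient flow is the case $\zeta=0$. Define $J$ by

$$\partial_tJ(t,s)=D_xX(t,x_t)J(t,s),\qquad J(s,s)=I-x_sx_s^{\mathsf T}.$$

For random quantities, $O(\cdot)$ hides a factor $Ke^{KB}$, where $K$ may depend on $T$ and $w$. All moments of this factor are bounded uniformly in $N$.

### A.1 Compactness and concentration

By Gronwall's lemma, $x_t$ and $J(t,s)$ are $O(1)$ in norm and are $O(1)$-Lipschitz in $t$, $s$ and $\zeta$. The same then holds for the five observables. The Arzelà-Ascoli theorem and a diagonal argument give subsequential limits of their means at $\zeta=0$.

At $\zeta=0$ we have $\dot E_N=|\dot x_t|^2$, so

$$|x_t-x_s|^2\le(t-s)\big(E_N(t)-E_N(s)\big).$$

Both $F(x)$ and $\langle x,\nabla F(x)\rangle$ are bounded by $KB$ and are $KB$-Lipschitz, with $K$ independent of $T$. Taking expectations and using Cauchy-Schwarz gives (5) and the bounds stated before it.

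Write $V=\sum_\alpha g_\alpha f_\alpha$, with independent standard Gaussians $g_\alpha$ and deterministic monomials $f_\alpha$. Let $\partial_\alpha=\partial/\partial g_\alpha$. Variation of constants gives

$$\partial_\alpha x_t=\int_0^tJ(t,s)\nabla f_\alpha(x_s)\,ds,\qquad \partial_\zeta x_t=\int_0^tJ(t,s)\mathbf e\,w(s)\,ds.\tag{14}$$

Differentiating the covariance of $V$ gives, with $q=\langle x,x'\rangle$,

$$N\sum_\alpha\nabla f_\alpha(x)\nabla f_\alpha(x')^{\mathsf T}=Q'(q)I+Q''(q)\,x'x^{\mathsf T}.\tag{15}$$

By (14) and (15), $\sum_\alpha\langle\xi,\partial_\alpha x_t\rangle^2=O(|\xi|^2/N)$ for every vector $\xi$. Also $\sum_\alpha f_\alpha(x_t)^2=Q(1)/N$. By the Poincaré inequality, $C_N$, $E_N$ and the overlap of $x_t$ with any fixed unit vector have variance $O(1/N)$. With the Lipschitz bounds, this gives the stated convergence in probability.

### A.2 Integration by parts

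Take (15) and its derivative in $x$ along $\xi$. For unit vectors $x,x',\xi$ and any matrix $D$, they give

$$\sum_\alpha\langle\nabla f_\alpha(x),D\nabla f_\alpha(x')\rangle=Q'(q)\frac{\operatorname{tr}D}N+O\Big(\frac{\|D\|}N\Big),\tag{16}$$

$$\sum_\alpha\langle\nabla^2f_\alpha(x)\xi,D\nabla f_\alpha(x')\rangle=Q''(q)\langle\xi,x'\rangle\frac{\operatorname{tr}D}N+O\Big(\frac{\|D\|}N\Big).\tag{17}$$

The errors come from the rank-one terms. Integration by parts gives $\mathbb EV(x_t)=\sum_\alpha\mathbb E\langle\nabla f_\alpha(x_t),\partial_\alpha x_t\rangle$. With (14), (16) and concentration, this proves (4).

Next let $\xi$ be either a fixed unit vector or $x_{t'}$, and put $y_N(t)=\langle\xi,x_t\rangle$. Integration by parts gives

$$\mathbb E\langle\xi,\nabla V(x_t)\rangle=\sum_\alpha\mathbb E\Big[\langle\nabla^2f_\alpha(x_t)\xi,\partial_\alpha x_t\rangle+\langle\nabla f_\alpha(x_t),\partial_\alpha\xi\rangle\Big].$$

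Inserting (14), (16) and (17) and using the equation of the flow, we obtain

$$\begin{aligned}&\mathbb E\Big[\dot y_N(t)+\mu_N(t)y_N(t)-\int_0^tR_N(t,s)Q''(C_N(t,s))y_N(s)\,ds\Big]\\&\quad=\mathbb E\Big[Q'(m_N(t))\langle\xi,v\rangle+\zeta w(t)\langle\xi,\mathbf e\rangle+\int_0^{t'}R_N(t',s)Q'(C_N(t,s))\,ds\Big]+O(1/N).\end{aligned}\tag{18}$$

The last integral is absent when $\xi$ is fixed. Each overlap in (18) may be replaced by its mean at a cost $O(N^{-1/2})$. What remains is linear in $\mu_N$ and $R_N$. Hence (18) holds for the means of the observables, with error $O(N^{-1/2})$. We pass to the limit after integrating in $t$.

### A.3 Closing the equations

Using the limits at $\zeta=0$, define the linear operator

$$\mathcal Ly(t)=\dot y(t)+\mu(t)y(t)-\int_0^tR(t,s)Q''(C(t,s))y(s)\,ds.$$

Let $\Gamma$ solve the linear equation

$$\partial_t\Gamma(t,s)=-\mu(t)\Gamma(t,s)+\int_s^tR(t,u)Q''(C(t,u))\Gamma(u,s)\,du,\qquad\Gamma(s,s)=1.$$

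Duhamel's formula then reads

$$y(t)=\Gamma(t,0)y(0)+\int_0^t\Gamma(t,s)\,\mathcal Ly(s)\,ds.\tag{19}$$

Take $\xi=\mathbf e$ and $\zeta=N^{-1/4}$. At $\zeta=0$, the law of the flow is invariant under orthogonal maps fixing $v$ and $x_0$. There we have $\mathbb E\langle\mathbf e,x_t\rangle=0$ and $\mathbb E\langle\mathbf e,J\mathbf e\rangle=\mathbb ER_N+O(1/N)$. A Taylor expansion in $\zeta$ using (14), with remainder $O(\zeta^2)$, shows that uniformly on $[0,T]$

$$\zeta^{-1}\mathbb Ey_N(t)\to y(t):=\int_0^tR(t,s)w(s)\,ds.$$

The force changes the other observables by $O(\zeta)$. Dividing (18) by $\zeta$ therefore gives $\mathcal Ly=w$. Since $w$ is arbitrary, (19) gives $\Gamma=R$, which is (1).

Finally take $\zeta=0$ and $\xi=v$, $x_0$, $x_{t'}$ in turn. Equation (18) gives

$$\mathcal Lm=Q'(m),\qquad \mathcal LC(\cdot,0)=\delta Q'(m),$$

$$\mathcal LC(\cdot,t')=m(t')Q'(m)+\int_0^{t'}R(t',s')Q'(C(\cdot,s'))\,ds'.$$

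Apply (19) to each. The first gives (2). The second gives $C(t,0)=\delta m(t)+(1-\delta^2)R(t,0)$. With this initial value, the third gives (3). ∎

## References

[1] S. Sarao Mannelli, G. Biroli, C. Cammarota, F. Krzakala, L. Zdeborová. Who is afraid of big bad minima? Analysis of gradient-flow in a spiked matrix-tensor model. NeurIPS 2019. arXiv:1907.08226.

[2] S. Sarao Mannelli, G. Biroli, C. Cammarota, F. Krzakala, P. Urbani, L. Zdeborová. Marvels and pitfalls of the Langevin algorithm in noisy high-dimensional inference. arXiv:1812.09066.

[3] S. Sarao Mannelli, F. Krzakala, P. Urbani, L. Zdeborová. Passed & spurious: descent algorithms and local minima in spiked matrix-tensor models. ICML 2019. arXiv:1902.00139.

[4] J. Baik, G. Ben Arous, S. Péché. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* 33 (2005).

[5] A. Crisanti, H. Horner, H.-J. Sommers. The spherical p-spin interaction spin-glass model. *Z. Phys. B* 92 (1993).

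[6] L. Cugliandolo, J. Kurchan. Analytical solution of the off-equilibrium dynamics of a long-range spin-glass model. *Phys. Rev. Lett.* 71 (1993).

[7] G. Folena, S. Franz, F. Ricci-Tersenghi. Rethinking mean-field glassy dynamics and its relation with the energy landscape. *Phys. Rev. X* 10 (2020).

[8] J. Lang, V. Citro, L. Leuzzi, F. Ricci-Tersenghi. Aging phase diagram and exact asymptotic energies of mixed spherical spin glasses. arXiv:2608.20623.

[9] G. Ben Arous, A. Dembo, A. Guionnet. Cugliandolo-Kurchan equations for dynamics of spin-glasses. *Probab. Theory Relat. Fields* 136 (2006).

[10] M. Sellke. The threshold energy of low temperature Langevin dynamics for pure spherical spin glasses. *Comm. Pure Appl. Math.* 77 (2024).

[11] B. Huang, M. Sellke. Strong low degree hardness for stable local optima in spin glasses. arXiv:2501.06427.

[12] A. Bodin, N. Macris. Rank-one matrix estimation: analytic time evolution of gradient descent dynamics. arXiv:2105.12257.

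[13] T. Liang, S. Sen, P. Sur. High-dimensional asymptotics of Langevin dynamics in spiked matrix models. arXiv:2204.04476.

[14] Y. Chen, G. Giapitzakis, Y. Shen. Non-asymptotic dynamical mean field theory of Langevin algorithms in the spiked matrix model. arXiv:2612.23526.

[15] A. Guionnet, C. Mazza. Long time behavior of the solutions to non-linear Kraichnan equations. arXiv:math/0409274.

[16] A. Dembo, A. Guionnet, C. Mazza. Limiting dynamics for spherical models of spin glasses at high temperature. *J. Stat. Phys.* (2007).

[17] E. Richard, A. Montanari. A statistical model for tensor PCA. NeurIPS 2014.

[18] D. Panchenko, M. Talagrand. On the overlap in the multiple spherical SK models. *Ann. Probab.* 35 (2007).

[19] R. Adler, J. Taylor. *Random Fields and Geometry.* Springer, 2007.
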